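# On Minimax Estimation of Lipschitz Regression Surfaces with Bounded Total Positive Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Where the Hessian matrix $H$ of a regression function is definite, the asymptotic risk of the local linear smoother with the best bandwidth matrix depends on $H$ only through its determinant. We ask whether the determinant also governs the minimax risk. Consider $C^2$ functions on the unit cube, with given bounds on the function, on its gradient, and on the integral of $|\det H|$ over the set where $H$ is definite. The second derivatives are not otherwise restricted. In two dimensions, with uniform design and normal errors, the minimax integrated risk is shown to be of order $n^{-2/3}$ up to a logarithmic factor. This is the classical rate for bounded second derivatives. A piecewise linear estimator attains the upper bound under every design distribution, whereas linear smoothers attain only $n^{-1/2}$ under the uniform design. In three or more dimensions the same constraint gives no improvement on the Lipschitz rate. The main step is a nonasymptotic approximation theorem: every bivariate function in the class is uniformly within $\varepsilon$ of a function with $O(\varepsilon^{-1}\log^3(1/\varepsilon))$ affine pieces.

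**Key words.** Anisotropic approximation, Hessian determinant, local linear fitting, metric entropy, minimax risk, nonparametric regression, saddle surfaces.

**Abbreviated title.** Regression with bounded positive curvature.

**AMS 2020 subject classification.** Primary 62G08. Secondary 62C20, 41A46, 53A05.

## 1 Introduction

The smoothness of a regression surface is usually measured by a norm of its derivatives. A surface may, however, bend sharply in one direction and be nearly straight in another. A fit on long and narrow neighbourhoods can then be much more accurate than such a norm suggests.

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has distribution $P_X$ on $I^d=[0,1]^d$. We wish to estimate
$$m(x)=E(Y\mid X=x),\tag{1.1}$$
whose Hessian matrix is denoted by $H(x)$. Fan, Gasser, Gijbels, Brockmann and Engel (1995, formula (3.2)) optimized the local linear smoother over all bandwidth matrices. If $H(x)$ is definite, the resulting asymptotic mean squared error is proportional to
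$$\left\{\frac{\sigma^4(x)}{n^2f_X^2(x)}\,|\det H(x)|\right\}^{2/(d+4)},\tag{1.2}$$
with $f_X$ the design density and $\sigma^2(x)$ the conditional variance. They noted that the leading bias can be cancelled where $H(x)$ is indefinite, and did not pursue that case. For pointwise analyses of it, see Terrell and Scott (1992) on density estimation and Panknin, Müller and Nakajima (2021) on regression.

Taken at face value, these findings say that only the determinant matters, and only at definite points. But (1.2) concerns one fixed function and a bandwidth matrix that depends on it, while the minimax theorem of Fan et al. (1995) bounds the Taylor remainder by a known quadratic form. To test the literal reading, put
$$\kappa(m)=\int_{I^d}|\det H(x)|\,\mathbf 1\{H(x)\text{ is positive or negative definite}\}\,dx,$$
and for $G>0$ and $L\ge0$ consider
$$\mathcal M_d(G,L)=\{m\in C^2(\mathbb R^d):\ |m|\le G\text{ and }|\nabla m|\le G\text{ on }I^d,\ \ \kappa(m)\le L\}.\tag{1.3}$$
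For $d=2$ we have $\kappa(m)=\int(\det H)_+$, which we call the total positive curvature.

The constraint has a simple meaning. By the area formula, $\kappa(m)$ is the number of nondegenerate local extrema of $m(x)-p^Tx$, integrated over all slopes $p$. It therefore asks that $m$ have few peaks and troughs, on average, after a linear trend is removed. Subject to the bounds on $m$ and $\nabla m$, the bivariate class contains:

- all convex and all concave functions, with $L=\pi G^2$;
- all single-index functions $g(\theta^Tx)$, however large $g''$ may be, with $L=0$;
- all saddle functions, meaning those with $\det H\le0$, again with $L=0$;
- the Sobolev ball $\int\operatorname{tr}(H^2)\le2L$.

The determinant is also familiar in approximation theory. For a fixed bivariate $C^2$ function, the error of the best piecewise linear approximation on $N$ triangles is asymptotically at most a multiple of $N^{-1}$ times a Lebesgue quasi-norm of $|\det H|^{1/2}$ (Babenko et al. (2006), Chen, Sun and Xu (2007)). Mirebeau and Cohen (2010) proposed such quantities as measures of anisotropic smoothness. As they point out, the estimate holds only beyond a value of $N$ that depends on the function, so it gives no minimax statement. Uniform bounds are classical for convex functions (Dudley (1974), Bronshtein (1976)) and for Sobolev balls (Birman and Solomyak (1967)). Both assumptions control the whole Hessian. For (1.3), even with $L=0$, we know of no earlier uniform bound better than the one for Lipschitz functions.

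Our main result is that the literal reading of (1.2) gives the right rate in the plane. Up to a logarithmic factor, the minimax integrated risk over $\mathcal M_2(G,L)$ is of order $n^{-2/3}$, and it grows like $L^{1/3}$ for large $L$. We also show that this reading fails in every higher dimension.

Section 2 states the approximation theorem, and Section 3 turns it into an estimator. Section 4 gives the minimax rates and the efficiency of linear smoothers. Proofs are in the Appendix. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and $S=G+\sqrt L$.

## 2 Local linear approximation in two dimensions

Call a partition of $I^2$ *hierarchical* if it is obtained by repeatedly dividing a convex polygon with at most eight sides into at most six such polygons. Cells may share boundary points.

**Theorem 1.** *Let $m\in C^2(\mathbb R^2)$ satisfy $|\nabla m|\le G$ on $I^2$ and $\int_{I^2}(\det H)_+\le L$. For every $0<\varepsilon\le S$ there is a hierarchical partition of $I^2$ into at most*
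$$C\,\frac S\varepsilon\,\log^3\Big(2+\frac G\varepsilon\Big)\tag{2.1}$$
*cells, on each of which $m$ is uniformly within $\varepsilon$ of an affine function.*

The gradient bound alone gives order $\varepsilon^{-2}$ cells, while even a strictly convex quadratic needs order $\varepsilon^{-1}$. Thus, apart from the logarithm, the classical bound for convex surfaces survives without convexity. The affine pieces need not join continuously.

The cells cannot be read off from $H$, which may be huge and may oscillate on arbitrarily small scales. We find them through the following lemma. For a convex polygon $P$ with area $|P|$, put
$$\omega(P)=\int_P|\det H|,\qquad a(P)=\{|P|\,\omega(P)\}^{1/2}.$$
For a segment $e=[s,t]\subset P$ of length $|e|$, let $g(u)=m(s+u(t-s))$ and
$$\delta(e)^2=\min_b\int_0^1\{g'(u)-b\}^2du,\qquad \delta_P(e)=\delta(e)\{D_e(P)/|e|\}^{1/2}.\tag{2.2}$$
Here $D_e(P)$ is the length of the longest segment in $P$ parallel to $e$, so that $\delta_P(e)\ge\delta(e)$. Both quantities measure how far $m$ is from being linear along $e$. They are set to zero if $s=t$.

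**Lemma 1.** *Let $m\in C^2(\mathbb R^2)$, and divide the boundary of a convex polygon $P$ into three consecutive closed arcs $\Gamma_1,\Gamma_2,\Gamma_3$. There are points $s_i\in\Gamma_i$ such that*
$$\delta_P([s_i,s_j])\le13\,a(P)\qquad\text{for all }i,j.$$

Lemma 1 is a quantitative counterpart of the fact that surfaces with zero Gaussian curvature are ruled (Hartman and Nirenberg (1959)). We apply it recursively. A second difficulty then appears: a function can be linear on every side of a cell and still be twisted, as $x_1x_2$ is on a square. Lemma 4 in the Appendix bounds the total twist that one cut passes on to later cells.

## 3 Local linear fitting on data-driven windows

Let $n\ge2$ and divide $I^2$ into $n^2$ equal squares. Denote the set of their centres by $\mathcal X$, and the centre of the square containing $x$ by $[x]$, with ties broken by a fixed rule.

A *window* is a nonempty subset of $\mathcal X$ cut out by at most eight half-planes. In each window, fix at most three *anchor* points spanning a simplex of maximal volume in its affine hull. A *fit* on the window is an affine function whose values at the anchors lie in $\{jG/n: j\in\mathbb Z,\ |j|\le n\}$, truncated to $[-G,G]$.

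A *candidate* $g$ is obtained by starting from $\mathcal X$, repeatedly splitting a window into between two and six windows, and choosing a fit on each of the $k(g)$ final windows. It is extended to $I^2$ by $g(x)=g([x])$. The estimator $\widehat m$ is a candidate minimizing
$$\sum_{i=1}^n\{Y_i-g(X_i)\}^2+160(\sigma^2+G^2)\,k(g)\log n,\tag{3.1}$$
where $\sigma$ is as follows.

**Condition A.** $E[\exp\{t(Y-m(X))\}\mid X]\le\exp(\sigma^2t^2/2)$ for all real $t$.

Criterion (3.1) is an instance of complexity regularization (Barron (1991)). As with wedgelets (Donoho (1999)), it can be minimized by dynamic programming. The optimal cost of a window is the smaller of the cost of its best single fit and the least total cost over its splits. There are polynomially many windows, fits and splits, so the number of operations is polynomial in $n$. The degree is large, and we do not claim that the algorithm is practical.

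**Theorem 2.** *Let $d=2$ and suppose that Condition A holds. For every distribution $P_X$ on $I^2$, every $n\ge2$, every $L\ge0$ and every $m\in\mathcal M_2(G,L)$,*
$$E\int(\widehat m-m)^2\,dP_X\le C\left\{\frac{(\sigma^2+G^2)\,S\log^4n}{n}\right\}^{2/3}.\tag{3.2}$$

The estimator uses $G$ and $\sigma$, but neither $L$ nor $P_X$. The same construction extends Bronshtein's entropy bound for bivariate convex functions to the whole class, at the cost of a logarithmic factor.

**Corollary 1.** *For $0<\varepsilon\le G$, the class $\mathcal M_2(G,L)$ can be covered by at most $\exp\{C(S/\varepsilon)\log^4(2+G/\varepsilon)\}$ balls of radius $\varepsilon$ in the supremum norm on $I^2$.*

## 4 Minimax efficiency

The results of this section assume the following model.

**Condition B.** $X$ is uniform on $I^d$, and $Y-m(X)$ is $N(0,\sigma^2)$ and independent of $X$, with $\sigma>0$.

The *minimax risk* over a class $\mathcal C$ is
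$$R(n,\mathcal C)=\inf_{\widehat T}\ \sup_{m\in\mathcal C}E\int_{I^d}\{\widehat T(x)-m(x)\}^2dx.\tag{4.1}$$
The *linear minimax risk* $R_{\rm lin}(n,\mathcal C)$ restricts the infimum to estimators of the form $\sum_iw_i(x,X_1,\ldots,X_n)Y_i$. The symbol $\asymp$ means that the ratio of the two sides stays between positive constants as $n\to\infty$, with all other parameters fixed.

### 4.1 Estimation in two dimensions

**Theorem 3.** *Under Condition B, for all $G>0$, $L\ge0$ and $n\ge n_0(G,L,\sigma)$,*
$$c\left(\frac{\sigma^2S}{n}\right)^{2/3}\le R(n,\mathcal M_2(G,L))\le C\left\{\frac{(\sigma^2+G^2)\,S\log^4n}{n}\right\}^{2/3}.\tag{4.2}$$
*If $L\le G^2$, the lower bound already holds over the functions in the class whose Hessian is indefinite everywhere.*

For $L\ge G^2$ the lower bound is of order $(\sigma^4L/n^2)^{1/3}$, which has the form of (1.2). The theorem also describes the role of saddle points. They need no second-order assumption, but cancelling the bias there cannot give a uniform rate faster than $n^{-2/3}$. We do not know the exact power of $\log n$ in (4.2).

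Over the Taylor class of Fan et al. (1995), the local linear smoother has pointwise minimax efficiency at least 89.4%. Over the present class, the efficiency of every linear smoother tends to zero.

**Theorem 4.** *Under Condition B, for all $G>0$ and $L\ge0$,*
$$R_{\rm lin}(n,\mathcal M_2(G,L))\asymp n^{-1/2}.$$

In particular, bandwidth matrices that depend only on the location and the design cannot realize the gain.

### 4.2 Higher dimensions and smaller exponents

Integrating (1.2) for $d=2$ might suggest that a bound on $\int|\det H|^{1/3}$ is enough. The next result shows that neither the dimension nor the exponent in Theorem 3 can be relaxed.

**Theorem 5.** *Suppose that Condition B holds and $G>0$.*

*(a) For every $d\ge3$ and $L\ge0$, $\ R(n,\mathcal M_d(G,L))\asymp n^{-2/(d+2)}$.*

*(b) Let $d=2$, $0<q<1$ and $L>0$. If the condition $\kappa(m)\le L$ in (1.3) is replaced by $\int_{I^2}|\det H|^q\le L$, the minimax risk is of exact order $n^{-1/2}$.*

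**Table 1.** *Minimax rates under Condition B*

| Dimension | Bounded gradient | $\mathcal M_d(G,L)$ | Bounded Hessian |
|---|---|---|---|
| $d=2$ | $n^{-1/2}$ | $n^{-2/3}$, up to logarithms | $n^{-2/3}$ |
| $d\ge3$ | $n^{-2/(d+2)}$ | $n^{-2/(d+2)}$ | $n^{-4/(d+4)}$ |

The rates for a bounded gradient and a bounded Hessian are classical (Stone (1982)).

**Remark.** For $d\ge3$, bounding the determinant at indefinite points as well would not restore the rate in (1.2). Every function of $d-1$ variables has $\det H=0$. Lipschitz functions of this kind already force a risk of order $n^{-2/(d+1)}$, which exceeds $n^{-4/(d+4)}$.

## References

Babenko, V., Babenko, Y., Ligun, A. and Shumeiko, A. (2006). On asymptotical behavior of the optimal linear spline interpolation error of $C^2$ functions. *East J. Approx.*, **12**, 71–101.

Barron, A.R. (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics* (G. Roussas, ed.), 561–576. Kluwer, Dordrecht.

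Besicovitch, A.S. (1952). On two problems of Loewner. *J. London Math. Soc.*, **27**, 141–144.

Birman, M.S. and Solomyak, M.Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR Sbornik*, **2**, 295–317.

Bronshtein, E.M. (1976). $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.*, **17**, 393–398.

Chen, L., Sun, P. and Xu, J. (2007). Optimal anisotropic meshes for minimizing interpolation errors in $L^p$-norm. *Math. Comp.*, **76**, 179–204.

Donoho, D.L. (1999). Wedgelets: nearly minimax estimation of edges. *Ann. Statist.*, **27**, 859–897.

Donoho, D.L., Liu, R.C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, **18**, 1416–1437.

Dudley, R.M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, **10**, 227–236.

Fan, J., Gasser, T., Gijbels, I., Brockmann, M. and Engel, J. (1995). On nonparametric estimation via local polynomial regression. Preprint. A later version appeared in *Ann. Inst. Statist. Math.*, **49** (1997), 79–99.

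Gilbarg, D. and Trudinger, N.S. (1983). *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, Berlin.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

Hartman, P. and Nirenberg, L. (1959). On spherical image maps whose Jacobians do not change sign. *Amer. J. Math.*, **81**, 901–920.

Lewicka, M. and Pakzad, M.R. (2017). Convex integration for the Monge–Ampère equation in two dimensions. *Anal. PDE*, **10**, 695–727.

Mirebeau, J.-M. and Cohen, A. (2010). Anisotropic smoothness classes: from finite element approximation to image models. *J. Math. Imaging Vision*, **38**, 52–69.

Panknin, D., Müller, K.-R. and Nakajima, S. (2021). Optimal sampling density for nonparametric regression. arXiv:2105.11990.

Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, **10**, 1040–1053.

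Terrell, G.R. and Scott, D.W. (1992). Variable kernel density estimation. *Ann. Statist.*, **20**, 1236–1265.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

## Appendix — Proofs of the results

In A.1 and A.2, points of the plane are written $z=(x,y)$ and partial derivatives $m_x,m_y$. For a function $v$ on a set $B$, let
$$\operatorname{dev}(v;B)=\inf_{\ell\text{ affine}}\ \sup_B|v-\ell|.$$
This is a seminorm in $v$.

### A.1 Proof of Lemma 1

*Normalization.* Let $\Delta$ be a triangle of maximal area in $P$, with vertices among those of $P$. By maximality, the barycentric coordinates of every point of $P$ relative to $\Delta$ lie in $[-1,1]$. Hence $P$ lies in a triangle similar to $\Delta$ with ratio 2.

Area-preserving affine changes of variable leave $\omega$, $a$, $\delta$ and $\delta_P$ unchanged. We may thus take $\Delta$ equilateral, and then the diameter $D$ of $P$ satisfies
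$$D^2\le16|\Delta|/\sqrt3\le10|P|.\tag{A.1}$$

*Paths on which the gradient varies little.* This step is the length–area argument of Besicovitch (1952). For $\eta>0$, measure lengths with the continuous Riemannian metric $H^2+\eta\,\mathrm{Id}$. The length of a path is then at least the total variation of $\nabla m$ along it. Choose $r>0$ with
$$r^2>\int_P\{\det(H^2+\eta\,\mathrm{Id})\}^{1/2}.$$
Let $f_i(z)$ be the infimum of the lengths of polygonal paths in $P$ from $z$ to $\Gamma_i$. The map $F=(f_1,f_2)$ is Lipschitz. Almost everywhere each $df_i$ has norm at most one in the metric, so $|\det DF|\le\{\det(H^2+\eta\,\mathrm{Id})\}^{1/2}$. By the area formula, $|F(P)|<r^2$.

Suppose that $f_1+f_2\ge2r$ throughout $\Gamma_3$. Then $F(\partial P)$ leaves the origin along one positive axis, crosses to the other within the set $\{f_1,f_2\ge0,\ f_1+f_2\ge2r\}$, and returns along that axis. It winds once around every point of $(0,r)^2$. Hence $F(P)\supset(0,r)^2$, a contradiction.

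So $f_1(s_3)+f_2(s_3)<2r$ for some $s_3\in\Gamma_3$. We obtain $s_1\in\Gamma_1$ and $s_2\in\Gamma_2$ such that any two of the three points are joined in $P$ by a polygonal path of length less than $2r$. After erasing loops, the paths are simple.

*From a path to its chord.* Let $\gamma$ be such a path from $s$ to $t\ne s$, and let $e=[s,t]$. Take $s=0$ and $t=(|e|,0)$, and subtract a linear function from $m$ so that $\nabla m(0)=0$. Along $\gamma$, both $|\nabla m|$ and the total variation of $\nabla m$ are at most $2r$.

The $C^1$ function $\chi=xm_x+ym_y-m$ satisfies
$$d\chi=x\,dm_x+y\,dm_y,\qquad dm_x\wedge d\chi=y\det H\,dx\wedge dy.$$
The loop formed by $e$ and the reverse of $\gamma$ has winding number zero outside $P$. Its winding number is at most 2 in absolute value, because a single arc outside $P$ closes each of $e$ and $\gamma$ to a Jordan curve. Green's formula therefore gives
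$$\Big|\int_em_x\,d\chi-\int_\gamma m_x\,d\chi\Big|\le2D\,\omega(P).$$
The integral over $\gamma$ is at most $4r^2D$ in absolute value. Integration by parts gives
$$\int_em_x\,d\chi=\int_0^{|e|}x\,m_xm_{xx}\,dx=\tfrac12|e|\,m_x(t)^2-\tfrac12\int_em_x^2\,dx.$$
Consequently
$$\delta(e)^2/|e|\le\int_em_x^2\,dx\le D\{12r^2+4\omega(P)\}.$$

Let $\eta\to0$ and $r^2\to\omega(P)$, along a subsequence on which the $s_i$ converge. The left side is continuous in the endpoints of $e$. For the limit points we get $\delta_P(e)^2\le16D^2\omega(P)\le160\,a(P)^2$. $\square$

### A.2 Proof of Theorem 1

#### A.2.1 Preliminaries

If the polygons $P_j\subset P$ have disjoint interiors, the Cauchy–Schwarz inequality gives
$$\sum_ja(P_j)\le a(P).\tag{A.2}$$
We use three properties of $\delta$.

1. On $e$, $m$ differs from its linear interpolant by at most $\delta(e)/2$.
2. Nonoverlapping subsegments $e_j$ of $e$ satisfy $\sum_j\delta(e_j)\le\delta(e)$.
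3. For every $k$, $e$ can be cut into $k$ pieces, each with $\delta\le\delta(e)/k$.

To check these, let $b=g(1)-g(0)$ be the minimizer in (2.2), and assume $\delta(e)>0$. The interpolation error is at most $\frac12\int_0^1|g'-b|$, which gives property 1. The subsegment $e_U$ corresponding to an interval $U\subset[0,1]$ satisfies
$$\delta(e_U)\le\Big\{|U|\int_U(g'-b)^2\Big\}^{1/2}\le\frac12\int_U\Big\{\delta(e)+\frac{(g'-b)^2}{\delta(e)}\Big\}.$$
The right side is a nonatomic measure in $U$ of total mass $\delta(e)$. This gives properties 2 and 3.

Write $\mathcal E(e)=\int_0^1g'(u)^2du$. The *spokes* of a triangle are the three segments joining its centroid to its vertices.

**Lemma 2.** *(a) For a convex polygon $P$, $\ \operatorname{dev}(m;P)\le\operatorname{dev}(m;\partial P)+2a(P)$.*

*(b) Let $T$ be a triangle, and let $\phi$ be three times the smallest barycentric coordinate on $T$. Then*
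$$3\sum_{\rm spokes}\mathcal E(e)-\sum_{\rm sides}\mathcal E(e)=\frac43\,|T|\int_T\phi\det H.\tag{A.3}$$

**Proof.** Part (a) is Aleksandrov's maximum principle (Gilbarg and Trudinger (1983, Section 9.1)). Assume (A.1). Suppose that $\pm(m-\ell)$ exceeds its boundary maximum by $M>0$ somewhere in $P$. For $|p|<M/D$, the function $\pm(m-\ell)-p^Tz$ then has an interior maximum. The image of $\nabla m$ thus contains a disc of radius $M/D$. Hence $\pi M^2/D^2\le\omega(P)$ and $M\le2a(P)$.

For (b) we use the standard distributional identity (see Lewicka and Pakzad (2017))
$$-2\det H=(m_x^2)_{yy}+(m_y^2)_{xx}-2(m_xm_y)_{xy}.$$
Extend $\phi$ by zero and test the identity against mollifications of $\phi$. In the limit,
$$-2\int\phi\det H=\sum_e j_e\,\mathcal E(e)/|e|,$$
where the sum is over sides and spokes and $j_e$ is the jump of the normal derivative of $\phi$ across $e$. Both sides of (A.3) are affine invariant, so take $T$ equilateral with unit sides. Then $j_e=2\sqrt3$ on the sides, while the spokes have $j_e=-6$ and length $1/\sqrt3$. Since $|T|=\sqrt3/4$, we obtain (A.3). $\square$

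**Lemma 3.** *The boundary of a convex polygon $P$ can be divided into three arcs such that the convex hull of any two has area at most $\frac{15}{16}|P|$.*

**Proof.** Let $z_1,z_2,z_3$ be the vertices of the triangle $\Delta$ of A.1, so that $|P|\le4|\Delta|$. Let $z_i'$ be the point where the ray from the centroid of $\Delta$, directed away from $z_i$, meets $\partial P$. Divide $\partial P$ at these three points. In barycentric coordinates,
$$z_2'=\Big(\frac{1+\beta}2,-\beta,\frac{1+\beta}2\Big),\qquad z_3'=\Big(\frac{1+\gamma}2,\frac{1+\gamma}2,-\gamma\Big),\qquad\beta,\gamma\ge0.$$
The triangle $z_2z_2'z_3'$ has area $(1+\beta)(1+3\gamma)|\Delta|/4\le|\Delta|$. Hence $(1+\sqrt{3\beta\gamma})^2\le4$, and so $3\beta\gamma\le\sqrt{3\beta\gamma}\le\beta+\gamma$. The triangle $z_1z_2'z_3'$ therefore has area
$$(1+\beta+\gamma-3\beta\gamma)|\Delta|/4\ge|P|/16.$$
The line $z_2'z_3'$ separates this triangle from the two arcs not containing $z_1$. The other pairs of arcs are treated in the same way. $\square$

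#### A.2.2 The total twist caused by one side

**Lemma 4.** *Let $e$ be a side of a convex polygon $P$. Define $v$ on $\partial P$ as $m$ minus its linear interpolant on $e$, and as zero elsewhere. Divide $P$ by finitely many successive cuts, each along a chord of a current piece, and extend $v$ linearly along each chord. For $0<A\le|P|$, the resulting pieces $Q$ satisfy*
$$\sum_{Q:\,|Q|\ge A}\operatorname{dev}(v;\partial Q)\le2\,\delta_P(e)\{1+\log(2|P|/A)\}^{1/2}.$$

**Proof.** Place $e$ on the axis $y=0$, with $P\subset\{y\ge0\}$, and let $f$ be the restriction of $v$ to $e$. Then $\int_ef'^2=\delta(e)^2/|e|$. On every side of a piece that is not contained in $e$, $v$ is linear.

*Step 1: a functional of the pieces.* For affine functions $\ell,\ell'$, let $[\ell,\ell']$ be the constant value of $\ell\,\ell'_x-\ell'\ell_x$ on the axis. This form is bilinear and skew-symmetric. If $\ell,\ell',\ell''$ agree at a point $z$, direct calculation gives
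$$[\ell,\ell']+[\ell',\ell'']+[\ell'',\ell]=[\ell'-\ell,\ell''-\ell]=y(z)\det\{\nabla(\ell'-\ell),\nabla(\ell''-\ell)\}.\tag{A.4}$$
The first equality holds for any three affine functions. In particular,
$$[\ell,\ell'']=[\ell,\ell']+[\ell',\ell'']\quad\text{if the three agree on a line or at a point of the axis.}\tag{A.5}$$

Let a piece $Q$ have vertices $z_1,\ldots,z_k$ in counterclockwise order. Let $\ell_i$ be the affine function interpolating $v$ at $z_{i-1},z_i,z_{i+1}$, with cyclic indices. Define
$$W(Q)=-\sum_i[\ell_i,\ell_{i+1}].$$
This is a discrete analogue of $-2\int_Qy\det H$. Since $v$ vanishes at the vertices of $P$, we have $W(P)=0$.

For each side $z_iz_{i+1}$, choose any affine *reference function* $r_i$ that agrees with $v$ at both ends. By (A.5), $-W(Q)$ is the sum over the vertices of the *corner terms*
$$[r_{i-1},\ell_i]+[\ell_i,r_i].$$
At a vertex on the axis, the corner term equals $[r_{i-1},r_i]$.

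*Step 2: the effect of a cut.* Use the same reference function for the new chord in both new pieces. Keep the reference function of any subdivided side not contained in $e$.

Consider an endpoint $s$ of the chord. Let $r,r'$ be the reference functions of the boundary segments entering and leaving $s$. Let $\ell',\ell''$ be the interpolants at $s$ in the corresponding new pieces. By (A.5), the two new corner terms at $s$ add up to
$$[r,\ell']+[\ell',\ell'']+[\ell'',r'].\tag{A.6}$$
There are three cases.

(i) *The point $s$ is interior to a side not contained in $e$.* Then $r=r'$, and $r,\ell',\ell''$ agree on that side. So (A.6) vanishes.

(ii) *The point $s$ is a vertex, with old interpolant $\ell$.* By (A.5), (A.6) exceeds the old corner term by the quantity (A.4) with $z=s$. Take positively oriented affine coordinates $(u,w)$ at $s$, with the outgoing side on the positive $u$-axis, the incoming side on the positive $w$-axis, and the chord on $u=w$. Then $\ell'-\ell=hu$ and $\ell''-\ell=hw$ for some $h$. So (A.4) is nonnegative, and this endpoint does not increase $\sum W$.

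(iii) *The point $s$ is interior to a side $[s_-,s_+]\subset e$.* Let $\lambda,\lambda_-,\lambda_+$ be the reference functions of this side and of its left and right parts, which have lengths $d_-$ and $d_+$. Put $h=f(s)-\lambda(s)$. By (A.5), the corner terms at $s_-,s,s_+$ together change by
$$[\lambda,\lambda_-]+[\lambda_-,\lambda_+]+[\lambda_+,\lambda]=[\lambda_--\lambda,\lambda_+-\lambda]=-h^2(d_-^{-1}+d_+^{-1}).$$
Thus $\sum W$ increases by $h^2(d_-^{-1}+d_+^{-1})$. This is exactly the increase of $\int_e\tilde f'^2$, where $\tilde f$ is the piecewise linear interpolant of $f$ at the current vertices on $e$.

No other corner terms change. After any sequence of cuts, therefore,
$$\sum_QW(Q)\le\int_e\tilde f'^2\le\int_ef'^2.\tag{A.7}$$

*Step 3: triangles and quadrilaterals.* For a triangle, $W=0$. For a quadrilateral $Q$ whose diagonals cross at $o$, use coordinates
$$z=o+u(z_3-z_1)+w(z_4-z_2).$$
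Then $u(z_1)=-\alpha$ and $w(z_2)=-\beta$ with $\alpha,\beta\in(0,1)$, and $\det(\nabla u,\nabla w)=1/(2|Q|)$.

Subtracting an affine function from $v$ does not change $W$. So assume that $v=\tau$ at $z_1,z_3$ and $v=0$ at $z_2,z_4$. The deviation of $v$ on the four vertices is then at most $|\tau|/2$, and
$$\ell_3-\ell_1=\frac{\tau u}{\alpha(1-\alpha)},\qquad\ell_4-\ell_2=-\frac{\tau w}{\beta(1-\beta)}.$$
Write $\bar y(Q)=\max_Qy$. We have $y(o)\ge\alpha(1-\alpha)\max\{y(z_1),y(z_3)\}$, and similarly for the other diagonal. By (A.4),
$$W(Q)=-[\ell_3-\ell_1,\ell_4-\ell_2]=\frac{y(o)\,\tau^2}{2|Q|\,\alpha(1-\alpha)\beta(1-\beta)}\ge\frac{2\,\bar y(Q)\,\tau^2}{|Q|}.\tag{A.8}$$

*Step 4: summation.* Let $t(Q)$ be the deviation of $v$ on the vertex set of a piece $Q$. It is zero for triangles. For any other piece, Helly's theorem in the three-dimensional space of affine functions shows that $t(Q)$ equals the deviation on some four vertices. These span a quadrilateral $Q'$.

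Cut further along diagonals, so as to isolate each $Q'$ and triangulate everything else. By (A.7),
$$\sum W(Q')\le\int_ef'^2,$$
and all terms are nonnegative by (A.8).

We claim that $|Q'|/\bar y(Q')\le4|Q|/\bar y(Q)$. This is clear if $\bar y(Q')\ge\bar y(Q)/2$. Otherwise $Q$ has vertical extent at least $\bar y(Q)/2$. By convexity its horizontal chords then have length at most $4|Q|/\bar y(Q)$, and the claim follows. Together with (A.8) it gives
$$t(Q)^2\le\tfrac12\,W(Q')\,|Q|/\bar y(Q).$$

Put $D_e=D_e(P)$. If $|Q|\ge A$ then $\bar y(Q)\ge A/D_e$, while $\bar y(P)\le2|P|/D_e$. Hence
$$\sum_{|Q|\ge A}\frac{|Q|}{\bar y(Q)}\le\int_P\frac{dz}{\max(y,A/D_e)}\le D_e\{1+\log(2|P|/A)\}.$$
Since $D_e\int_ef'^2=\delta_P(e)^2$, the Cauchy–Schwarz inequality yields
$$\sum_{|Q|\ge A}t(Q)\le\delta_P(e)\{1+\log(2|P|/A)\}^{1/2}.$$

Finally, $\operatorname{dev}(v;\partial Q)=t(Q)$ unless $Q$ has a side $e'\subset e$. In that case it is at most $t(Q)+\delta(e')/2$. These extra terms add up to at most $\delta(e)/2$. $\square$

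#### A.2.3 Subdivision of a triangle

Put $J=\log(2+G/\varepsilon)$ and $A=\{\varepsilon/(4G)\}^2$. We show that any triangle $T\subset I^2$ can be divided hierarchically into at most
$$C\big[1+J^{3/2}\{G+J\,a(T)\}/\varepsilon\big]\tag{A.9}$$
cells on which the deviation of $m$ is at most $\varepsilon$.

*Construction.* Start from $T$. Call a cell $P$ *active* if $|P|>A$ and $\operatorname{dev}(m;P)>\varepsilon$. Divide the boundary of each active cell into three arcs. If it has at most five sides, use Lemma 3. If it is a hexagon, use arcs of two sides each.

Let $s_1,s_2,s_3$ be given by Lemma 1. The children of $P$ are the following sets, omitting those of zero area:

- three *caps*, namely the convex hulls of the boundary arcs from $s_i$ to $s_{i+1}$ within $\Gamma_i\cup\Gamma_{i+1}$;
- three *inner triangles*, into which the triangle $s_1s_2s_3$ is divided by its spokes.

The children partition $P$, and each cap is cut off by a single chord. A cell with at most five sides has children with at most six sides and at most $15/16$ of its area. A hexagon has children with at most five sides. Hence the construction is well defined and stops after at most $CJ$ generations.

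*Sources.* A *source* is a pair $(P,e)$ of one of two kinds. Either $P$ is a cap and $e$ is the chord that cuts it off, or $P$ is $T$ or an inner triangle and $e$ is any side of $P$. In the second case $\delta_P(e)=\delta(e)$.

The three sources of $T$ have $\delta_T(e)\le\sqrt2\,G$. Dividing an active cell $P^*$ creates at most twelve sources, each with $\delta_P(e)\le14\,a(P^*)$. For the segments $[s_i,s_j]$ this follows from Lemma 1. For the spokes, subtract from $m$ its affine interpolant at $s_1,s_2,s_3$, so that $\mathcal E=\delta^2$ on the three sides. Then (A.3) gives
$$\sum_{\rm spokes}\delta(e)^2\le\big(169+\tfrac49\big)\,a(P^*)^2.$$
Applying (A.2) in each generation, we get
$$\sum_{\rm sources}\delta_P(e)\le C\{G+J\,a(T)\}.\tag{A.10}$$

*The number of active cells.* Say that a source $(P,e)$ *reaches* $Q$ if $Q=P$, or if $Q$ descends from $P$ by taking caps only. Lemma 4 then defines a function $v_{P,e}$ on $\partial Q$. For every cell $Q$,
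$$m=\text{an affine function}+\sum_{(P,e)\text{ reaching }Q}v_{P,e}\qquad\text{on }\partial Q.\tag{A.11}$$
This is clear for $T$ and for inner triangles. It passes from a cell to a cap, because the old terms add up to the linear interpolant of $m$ on the new chord, and the new source supplies the difference.

Fix a generation. Its cells reached by a given source $(P,e)$ are among the pieces of a single subdivision of $P$ by successive chords. Lemma 4 therefore applies to the active ones. Sum Lemma 2(a) over the active cells of the generation, and use (A.11), Lemma 4, (A.10) and (A.2). This gives
$$\varepsilon\cdot\#\{\text{active cells in the generation}\}\le2a(T)+CJ^{1/2}\{G+J\,a(T)\}.$$
Summing over the generations bounds the total number of cells by (A.9).

*Small cells.* It remains to treat the final cells of area at most $A$. Such a cell lies in a strip, parallel to its diameter, of width at most $\sqrt{2A}\le\varepsilon/(2G)$. Take the strip horizontal.

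By property 3, each side $e'$ of the lower boundary can be cut into at most $1+\delta(e')/\varepsilon$ pieces with $\delta\le\varepsilon$. Cut the cell vertically, one cut at a time, through the ends of these pieces. All the polygons so produced have at most eight sides.

On each slice, $m$ is within $\varepsilon/2$ of its value at the boundary point directly below. That value is within $\varepsilon/2$ of an affine function of $x$. So the deviation on each slice is at most $\varepsilon$.

Every side of a final cell lies in the segment of a source reaching that cell. The sides assigned to one source do not overlap. By property 2 and (A.10), the sum of $\delta(e')$ over all these sides is at most $C\{G+Ja(T)\}$. The number of slices is thus also bounded by (A.9).

#### A.2.4 Removing the negative curvature

Cut $I^2$ along a diagonal. Let $T_0$ be either half, and let $\phi$ be as in Lemma 2(b). The sides of $T_0$ satisfy $\sum\mathcal E(e)\le4G^2$, so (A.3) gives $\int_{T_0}\phi\det H\ge-6G^2$. Hence
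$$\int_{T_0}\phi\,|\det H|=2\int_{T_0}\phi\,(\det H)_+-\int_{T_0}\phi\det H\le2L+6G^2\le6S^2.\tag{A.12}$$

Let $j_0\le CJ$ be the least positive integer with $2^{-j_0}\le A$. Cut $T_0$ along its spokes and along the level lines $\phi=2^{-j}$ for $1\le j\le j_0$. Split each resulting trapezoid into two triangles. All these cuts can be made hierarchically.

The set $\{z\in T_0:\phi\le t\}$ has area at most $t$. So the six triangles in $\{\phi\le2^{-j_0}\}$ have area at most $A$. Slicing them as above produces at most $C(1+G/\varepsilon)$ cells.

Each remaining triangle $T$ lies in a layer $2^{-j}\le\phi\le2^{1-j}$, and therefore
$$a(T)^2\le2^{1-j}\omega(T)\le2\int_T\phi\,|\det H|.$$
There are at most $6j_0$ such triangles. By (A.12) and the Cauchy–Schwarz inequality, $\sum_Ta(T)\le CJ^{1/2}S$. Summing (A.9) gives at most
$$C\big(J+J^{5/2}G/\varepsilon+J^3S/\varepsilon\big)\le CJ^3S/\varepsilon$$
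cells, since $J\ge\log2$ and $\varepsilon\le S$. $\square$

### A.3 Proofs of Theorem 2 and Corollary 1

*Approximation by a candidate.* Take the hierarchy of Theorem 1. Assign each $x\in\mathcal X$ to the polygons containing $x+u$, for one sufficiently small generic vector $u$. After empty sets and trivial splits are dropped, this gives a permitted system of windows. On each final window, $|m-\ell|\le\varepsilon$ for some affine $\ell$.

Choose the anchor values within $G/n$ of those of $m$. By maximality of the simplex, each point of the window is an affine combination of the anchors with coefficients in $[-1,1]$. Before truncation, the fit therefore differs from $\ell$ by at most $3(\varepsilon+G/n)$. Truncation does not increase the distance to $m$, and $|m(x)-m([x])|\le G/n$. We obtain a candidate $g_0$ with
$$\sup_{I^2}|g_0-m|\le4\varepsilon+4G/n,\qquad k(g_0)\le C(S/\varepsilon)\log^3(2+G/\varepsilon).\tag{A.13}$$

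Half-planes cut out at most $n^4$ subsets of $\mathcal X$. Hence there are at most $n^{32}$ windows, each with at most $(2n+1)^3\le n^7$ fits. The number of candidates with $k(g)=k$ is at most $n^{39k}$, and so
$$\sum_gn^{-40k(g)}\le1.\tag{A.14}$$
Corollary 1 follows by using (A.13) with $\varepsilon/8$ in place of $\varepsilon$ and with $n=\lceil8G/\varepsilon\rceil$.

*Risk bound.* Let $\|\cdot\|$ be the norm of $L^2(P_X)$, and put $t=1/\{4(\sigma^2+G^2)\}$. For a candidate $g$, let $U_i=g(X_i)-m(X_i)$ and
$$Z_i(g)=\{Y_i-g(X_i)\}^2-\{Y_i-m(X_i)\}^2=U_i^2-2U_i\{Y_i-m(X_i)\}.$$
By Condition A and $|U_i|\le2G$,
$$E(e^{-tZ_i(g)}\mid X_i)\le e^{-(t-2t^2\sigma^2)U_i^2}\le e^{-tU_i^2/2}\le1-tU_i^2/4.$$
With (A.14), this gives
$$E\sum_g\exp\Big\{\frac{nt}4\|g-m\|^2-t\sum_iZ_i(g)-40k(g)\log n\Big\}\le1.$$
Keep only the term $g=\widehat m$ and apply Jensen's inequality. Since $\widehat m$ minimizes (3.1) and $EZ_i(g_0)=\|g_0-m\|^2$, we find
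$$E\|\widehat m-m\|^2\le4\|g_0-m\|^2+640(\sigma^2+G^2)\,k(g_0)\,\frac{\log n}n.$$

Take $\varepsilon^3=(\sigma^2+G^2)S\,n^{-1}\log^4n$. If $\varepsilon>S$, then (3.2) follows from $|\widehat m-m|\le2G$. Otherwise use (A.13). Since $G/\varepsilon\le Cn^{1/3}$, both terms on the right are at most $C\varepsilon^2$. $\square$

### A.4 Proofs of Theorems 3–5

#### A.4.1 Upper bounds

The upper bound in Theorem 3 is Theorem 2. For the others, average the responses over cubes of side $h$. For bounded Lipschitz functions, this linear estimator has risk $O\{h^2+(nh^d)^{-1}\}$, uniformly over the class (Györfi et al. (2002, Theorem 4.3)). Take $h\asymp n^{-1/(d+2)}$.

#### A.4.2 Lower bounds

Let $\psi\not\equiv0$ be smooth and supported in the ball of radius $1/8$ about the origin, with $|\psi|\le1$. For small $h$, let $z_j$ range over the points of $h\mathbb Z^d$ whose balls of radius $h/8$ lie in $I^d$. Consider
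$$m_\theta(x)=m_0(x)+b\sum_j\theta_j\,\psi\{(x-z_j)/h\},\qquad\theta_j=\pm1.$$
If $nb^2h^d\le\sigma^2$, the laws of the sample for two sign vectors differing in one place have Kullback–Leibler divergence at most 2. By Assouad's lemma (Tsybakov (2009, Theorem 2.12)), any class containing all the $m_\theta$ then has minimax risk at least
$$c_d\,b^2\int\psi^2,\tag{A.15}$$
where $c_d>0$ depends only on $d$. Except in Theorem 5(b), we fix $\psi$ and choose $c_0\in(0,1]$ so that $c_0|\nabla\psi|$ and the operator norm of $c_0\nabla^2\psi$ are at most $1/16$.

**Proof of Theorem 3.** Take
$$m_0(x)=G(x_1^2-x_2^2)/8,\qquad b=c_0Sh^2,\qquad h^6=\sigma^2/(nS^2).$$
For large $n$, both $|m_\theta|$ and $|\nabla m_\theta|$ are at most $G$ on $I^2$. The Hessian of $m_\theta$ differs from $\operatorname{diag}(G/4,-G/4)$ by at most $S/16$ in norm. If $L\le G^2$, it is therefore indefinite everywhere. If $L>G^2$, its norm is at most $\sqrt L$. In both cases $\kappa(m_\theta)\le L$, and (A.15) gives the lower bound in (4.2). $\square$

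**Proof of Theorem 4.** We use the quadratic convexity argument of Donoho, Liu and MacGibbon (1990). The functions $\varphi_k(x)=\sqrt2\cos(2\pi k^Tx)$, for $k\in\{1,\ldots,K\}^2$, are orthonormal and have singular Hessians. With $b=G/(4\pi K)$, all the functions $\pm b\varphi_k$ lie in $\mathcal M_2(G,0)$.

The risk of a linear estimator at $\sum_k\theta_k\varphi_k$ is a quadratic function of $\theta$. Its average over the functions $\pm b\varphi_k$ thus equals its average under the prior $\theta\sim N(0,b^2K^{-2}\mathrm{Id})$, which has the same first two moments. This average is at least the Bayes risk. Writing $\varphi=(\varphi_k)$, the Bayes risk is
$$E\operatorname{tr}\Big\{\frac{K^2}{b^2}\mathrm{Id}+\frac1{\sigma^2}\sum_i\varphi(X_i)\varphi(X_i)^T\Big\}^{-1}\ \ge\ \frac{K^2}{K^2/b^2+n/\sigma^2},$$
by Jensen's inequality. Taking $K=\lceil(nG^2/\sigma^2)^{1/4}\rceil$ gives at least $cG\sigma n^{-1/2}$ for large $n$. $\square$

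**Proof of Theorem 5.** For (a), take
$$m_0(x)=\frac{Gh}{20}\Big\{\cos\frac{2\pi x_1}h-\cos\frac{2\pi x_2}h\Big\},\qquad b=c_0Gh,\qquad h^{d+2}=\frac{\sigma^2}{nG^2}.$$
For large $n$, both $|m_\theta|$ and $|\nabla m_\theta|$ are at most $G$. On the balls that carry the perturbations, $\partial_1^2m_0\le-G/h$ and $\partial_2^2m_0\ge G/h$. The perturbation changes the Hessian by at most $G/(16h)$, so the Hessian is indefinite there. Outside these balls its third row vanishes. It is therefore nowhere definite, and $\kappa(m_\theta)=0$. Now (A.15) gives a lower bound of order $n^{-2/(d+2)}$.

For (b), take $m_0=0$, $b=Gh/2$ and $h^4=\sigma^2/(nG^2)$. Let $\psi$ be the pyramid $(1/16-|x_1|-|x_2|)_+$, mollified at a small scale $\rho$. Then $|\nabla\psi|\le\sqrt2$, so the bounds on $m_\theta$ and $\nabla m_\theta$ hold for large $n$.

Outside the $C\rho$-neighbourhoods of the five vertices of the pyramid, $\psi$ is locally the sum of an affine function and a function of one linear form. Its Hessian is singular there. Inside these neighbourhoods, $|\det\nabla^2\psi|\le C\rho^{-2}$. Hence
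$$\int|\det\nabla^2\psi|^q=O(\rho^{2-2q})\to0\qquad\text{as }\rho\to0,$$
while $\int\psi^2$ stays bounded away from zero. For each $n$, choose $\rho$ so small that all the $m_\theta$ satisfy $\int|\det H|^q\le L$. Then (A.15) gives a lower bound of order $n^{-1/2}$. $\square$
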